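\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dom}{\operatorname{dom}}

\title{The Metric Tree of Blobs of a Species Network:\\ Identifiability from the Decay of Linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the coalescent, unlinked gene quartets determine the topology of the tree of blobs of a species network for generic parameters. They can fail at exceptional parameters, and they do not in general determine its edge lengths. This work shows that linkage removes both limitations. Consider any rooted binary network under the neutral coalescent with recombination, and score a locus $+1$, $-1$ or $0$ according to the topology of its gene quartet. At every parameter value, the expected product of the scores at two loci decays with genetic distance at an exponential rate \emph{equal} to the total length, in generations, of the cut edges of the quartet's network that induce the topology scored $0$. Blobs affect only a polynomial factor. The same law holds for the ABBA--BABA site contrast, either under a molecular clock or in the limit of rare mutation. Given a genetic map, one genome per taxon therefore determines the reduced unrooted tree of blobs and the lengths of its internal edges. With an outgroup and two genomes per ingroup taxon, the rates also determine the normalisation of the ingroup network, and so its entire topology if it is normal, of any level. Some loss is unavoidable, since for no bounded sample do pairs of loci determine every network at all parameter values.
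\end{abstract}

\section{Introduction}

Species that have exchanged genes are related by a network, and their gene trees vary both because of that exchange and because of incomplete lineage sorting. The Network Multispecies Coalescent (NMSC) \cite{MK09} models the two effects together. What can be learned under this model is understood mainly for networks of restricted form. Identifiability results from gene quartets cover level-1 networks \cite{SLA16,Banos19,ABGR24}, certain planar networks \cite{RBXA25,Holtgrefe25}, and a class of galled tree-child networks \cite{AABR25}, and gene quintets reveal further features in the level-1 case \cite{Cummings26}. These results typically restrict the numerical parameters as well. Results valid on a whole parameter space are known for some substitution models without the coalescent \cite{Englander25,Brits26}.

For networks of unrestricted structure, the basic result is due to Allman, Ba\~nos, Mitchell and Rhodes \cite{ABMR23}. It concerns the \emph{tree of blobs} \cite{Gusfield07}, which keeps the cut edges of a network and contracts everything else. They showed that gene quartet probabilities determine its reduced unrooted topology for generic parameters, and their argument led to the method TINNiK \cite{TINNiK}. Two difficulties remain. First, a cut edge is recognized by the equality of two quartet probabilities, and the effects of different gene flows can cancel to produce the same equality. Second, the tree obtained has no edge lengths. It is shown in \cite{ABMR23} that the distance between two blobs is not identifiable from the quartet probabilities of four taxa, and the question is left open for larger networks. Average distances have a limitation similar to the first, since in general they yield only a refinement of the tree of blobs \cite{XA23}.

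\medskip

Both difficulties arise from treating loci as unlinked, which discards information present in a genome alignment. Take four genomes $a,b,c,d$, and let $s$ be $1$, $-1$ or $0$ according to whether a locus has gene quartet $ac|bd$, $ad|bc$ or $ab|cd$. The test of \cite{ABMR23} asks whether $\E s=0$. We study instead $C(r)=\E[s_1s_2]$, for two loci at genetic distance $r$. Let $L$ be the total length, in generations, of the cut edges separating $a,b$ from $c,d$ in the network on these four genomes. Under the neutral coalescent with recombination, for every rooted binary network and all values of its parameters, we prove that
$$\kappa\,(1+r)^{-p}\,e^{-Lr}\ \le\ C(r)\ \le\ C(0)\,e^{-Lr},$$
where $\kappa>0$ and $p$ depend on the network but not on $r$. Thus a cut edge makes $C$ decay exponentially, at a rate which is its length. Without one, $C$ decays at most polynomially, however precisely the gene flows cancel. Gene trees are not needed for this. The same bounds hold for the contrast between ABBA and BABA site patterns \cite{Green10}, exactly under a molecular clock, and in the limit of rare mutation without one.

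It follows that, given a genetic map and one genome per taxon, the reduced unrooted tree of blobs and the lengths of its internal edges are identifiable with no exceptional parameters. This gives a positive answer to the edge length question of \cite{ABMR23}, for linked loci and with lengths measured in generations rather than coalescent units. The rates also reveal structure inside blobs. With an outgroup and two genomes per ingroup taxon they determine the canonical normal network that Francis, Huson and Steel \cite{FHS21} associate to the ingroup network. If the ingroup network is itself normal, of whatever level, this is its entire rooted topology. From gene quartets, or from site patterns under a clock, a single estimator of these objects is consistent for all binary networks and parameters. We also show that no theorem of this kind, for pairs of loci and a bounded sample, can recover every network.

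The reason for the decay law is that the distinction between $a$ and $b$ must be remembered, at both loci, until their lineages meet those of $c$ and $d$. In a cut edge the lineages share one population, so it can be remembered only by the two loci staying on a common chromosome. This is exponentially unlikely. In a blob it can be remembered by which population each lineage occupies, and recombination does not erase that. The main work is to rule out cancellation among the many routes through an arbitrary blob. We do so by writing $C$ as a limit of squared norms, and testing against auxiliary lineages that single out one route.

The simplest case of the law is classical. For two isolated populations with two genomes each, it is the exponential decay of shared linkage disequilibrium, which follows from \cite{HR68} and was used to date population splits in \cite{Sved08}. Related decay curves date admixture events \cite{Loh13}. Two-locus statistics have been computed for species trees \cite{SP06} and, numerically, for specified admixture models \cite{RG19}, while decorrelation in a single population is only polynomial \cite{Terhorst26}. Tree-child networks have been studied under a model of linkage without the coalescent in \cite{FM18}. Our positivity argument draws on the view of inheritance along a chromosome as a reversible random walk \cite{Donnelly83}, and on the spectral approach to noise sensitivity \cite{BKS99}. We know of no earlier determination of the decay rate on a general network.

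\medskip

Section \ref{sec:models} defines the networks, the model and the contrasts. Section \ref{sec:four} proves the decay law for four genomes, and contains all of the analysis of the coalescent on which identifiability rests. Section \ref{sec:large} uses combinatorial arguments to assemble the rates for different quartets into features of a large network. Section \ref{sec:main} states the identifiability theorem, describes a consistent estimator, and shows what cannot be identified.

\section{Networks and models}\label{sec:models}

\subsection{Phylogenetic networks}

\begin{definition}
A \emph{rooted binary phylogenetic network} $\N^+$ on a set $X$ of taxa is a finite directed acyclic graph, possibly with parallel edges, whose nodes are of four kinds. With degrees given as (in, out), there is one \emph{root} of degree $(0,2)$, there are \emph{leaves} of degree $(1,0)$ labelled bijectively by $X$, and the rest are \emph{tree nodes} of degree $(1,2)$ and \emph{hybrid nodes} of degree $(2,1)$. An edge is a \emph{hybrid edge} if it enters a hybrid node, and a \emph{tree edge} otherwise.
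\end{definition}

Edges point away from the root, which we draw at the top. A node or edge is \emph{above}, or \emph{ancestral to}, whatever can be reached from it by a directed path. In describing the coalescent, we treat the population above the root as one more edge, of infinite length.

\begin{definition}\label{def:param}
The \emph{numerical parameters} of $\N^+$ are:
\begin{enumerate}
\item a length $t_e$ in coalescent units for each edge, positive for tree edges and non-negative for hybrid edges;
\item positive \emph{hybridization parameters} on the two edges entering each hybrid node, summing to 1;
\item a \emph{population size} $\rho$, in gene copies, which is a piecewise continuous function along the edges, bounded between two positive constants.
\end{enumerate}
The \emph{length of $e$ in generations} is $g_e=\int_0^{t_e}\rho$.
\end{definition}

The first two items are the parameters of \cite{ABMR23}. The third is needed to compare the rates of coalescence and recombination. Different paths between two nodes may have different lengths. ``All parameter values'' will mean all those allowed by Definition \ref{def:param}.

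\subsection{Blobs, visible edges, and quartets}

The \emph{cluster} $\cl(e)$ of an edge is the set of taxa below it, and similarly for a node. An edge or node \emph{dominates} a taxon $x$ if it lies on every directed path from the root to $x$, and is \emph{visible} if it dominates some taxon. Write $\dom(e)\subseteq\cl(e)$ for the set of taxa that $e$ dominates. A \emph{cut edge} is one whose removal disconnects the underlying undirected graph.

\begin{lemma}\label{lem:dom}
\begin{enumerate}
\item A visible edge is a tree edge, and so has $g_e>0$.
\item The edges dominating a given taxon lie on one directed path, and both $\dom(e)$ and $\cl(e)$ increase weakly as we move up through these edges.
\item An edge $e$ is a cut edge if, and only if, $\dom(e)=\cl(e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A path through a hybrid edge can be rerouted through the other edge entering the same node, which gives 1.

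For 2, all edges dominating $x$ lie on any one path from the root to $x$. Suppose $e'$ is above $e$ and both dominate $x$. Any path from the root to $e$ extends to $x$, so it contains $e'$. Hence $\dom(e)\subseteq\dom(e')$. The claim for clusters is clear.

For 3, let $W$ be the set of nodes below $e$. No edge leaves $W$, so $e$ is a cut edge exactly when no other edge enters $W$. Another edge enters $W$ exactly when some path from the root to a taxon of $\cl(e)$ avoids $e$.
\end{proof}

The \emph{blobs} of a network are the components left after deleting its cut edges, and contracting each of them to a node gives the \emph{tree of blobs}. As in \cite{ABMR23} we use its \emph{reduced unrooted} form, in which the part above the lowest node dominating all taxa is discarded, directions are forgotten, and nodes of degree 2 are suppressed. Lengths are added when nodes are suppressed.

\begin{definition}
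For a split $A|B$ of $X$, let $g(A|B)$ be the sum of $g_e$ over all cut edges with cluster $A$ or $B$. The \emph{metric tree of blobs} is the reduced unrooted tree of blobs with these lengths. Its edges correspond to the splits with $g(A|B)>0$.
\end{definition}

One or more haploid genomes are sampled from each taxon. When speaking of the graph we use the same letter for a genome and its taxon. A \emph{quartet} $ab|cd$ will mean four distinct genomes, grouped in two pairs, such that no taxon contributes to both pairs. The two genomes within a pair may come from the same taxon.

\begin{definition}
An edge \emph{separates} $ab|cd$ if it dominates both members of one pair and is ancestral to neither member of the other. The \emph{cut length} $L(ab|cd)$ is the sum of $g_e$ over all edges separating $ab|cd$.
\end{definition}

The proof of Lemma \ref{lem:dom}(3) shows that the separating edges are the cut edges inducing $ab|cd$ in the subnetwork ancestral to the four genomes. So for four distinct taxa, $L(ab|cd)$ is the length of the edge $ab|cd$ in the metric tree of blobs of the induced network, and is $0$ if that tree has no such edge. A separating edge need not be a cut edge of the full network.

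The following construction retains more of a network than its tree of blobs does.

\begin{definition}[\cite{FHS21}]
The \emph{normalisation} of a network is the Hasse diagram of the ancestor relation on its visible nodes, with nodes of degree $(1,1)$ suppressed. (If the root is left with one child, we delete the root.) A network is \emph{normal} \cite{Willson10} if all of its nodes are visible and no edge joins two nodes that are also joined by another directed path.
\end{definition}

A normal network is its own normalisation. There is no bound on the number of hybrid nodes in a blob of a normal network, that is, on its level.

A taxon $o$ is an \emph{outgroup} if $|X|\ge3$ and some cut edge has cluster $X\smallsetminus\{o\}$. The \emph{ingroup network} is then the network below the lowest such edge.

\subsection{Coalescent model with recombination and quartet contrasts}

We use the neutral coalescent with recombination \cite{Hudson83} on $\N^+$, for two loci at genetic distance $r\ge0$ Morgans. Looking backward in time, a \emph{chromosome} carries a lineage at locus 1, a lineage at locus 2, or one of each. Each sampled genome starts at its leaf as a chromosome carrying both loci. With time in coalescent units:
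\begin{itemize}
\item each pair of chromosomes in the same edge \emph{fuses} at rate 1, and any two lineages of the same locus on them then \emph{merge};
\item each chromosome carrying both loci \emph{splits} into two at rate $\rho r$;
\item at a hybrid node, each chromosome independently chooses a parent edge according to the hybridization parameters.
\end{itemize}
Each locus by itself follows the NMSC, and ignoring some lineages leaves the same process on the others. We may generate the process one edge at a time, in any order that treats an edge after all edges below it. Chromosomes wait at the bottom of an edge until it is treated.

For site patterns, let $\theta$ be a mutation intensity along the edges, piecewise continuous and bounded between two positive constants. Let $d_{ij}$ be the integral of $\theta$ along the path from genome $i$ to genome $j$ in the gene tree.

\begin{definition}\label{def:contrast}
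A \emph{contrast} for $ab|cd$ is one of the following functions $s$ of the history of a locus.
\begin{itemize}
\item[(T)] \emph{Topologies.} $s=1$, $-1$ or $0$ according to whether the unrooted gene tree on the four genomes is $ac|bd$, $ad|bc$ or $ab|cd$.
\item[(I)] \emph{Rare mutations.} With $\psi(x)=x$, and no clock assumed,
\begin{equation}\label{eq:site}
s=\psi(d_{ad})+\psi(d_{bc})-\psi(d_{ac})-\psi(d_{bd}).
\end{equation}
\item[(F)] \emph{Finite mutation rates with a clock.} Assume all paths from any one node down to the leaves have the same integral of $\theta$. Sites evolve by a stationary, irreducible, reversible Markov process on a finite set of at least two states. Then $s$ is given by \eqref{eq:site}, with $\psi(x)$ the probability that the states at the ends of a path of length $x$ differ.
\end{itemize}
If $s_1,s_2$ are the values of $s$ at two loci at distance $r$, the \emph{linkage curve} of the quartet is
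$$C_{ab|cd}(r)=\E[s_1s_2].$$
\end{definition}

Exchanging the names $a,b$, or $c,d$, changes the sign of $s$ and leaves the curve unchanged. In case (F), reversibility makes $1-\psi$ a non-constant positive combination of exponentials $e^{-\beta x}$ with $\beta\ge0$, so $\psi$ is strictly increasing.

Each curve is an observable quantity. In case (T) it is a linear function of the joint distribution of the gene quartets at two loci. For the others, let
$$Z=\one[a\ne d]+\one[b\ne c]-\one[a\ne c]-\one[b\ne d],$$
where the comparisons are of the states at one site. At a biallelic site, $Z$ is $2$ for the pattern BABA, $-2$ for ABBA, and $0$ otherwise. Sites evolve independently given their gene trees, so in case (F) we have $\E[Z_1Z_2]=C_{ab|cd}(r)$ exactly. If instead mutations have intensity $\mu\theta$ and $\mu\to0$, then $\E[Z_1Z_2]=\mu^2C_{ab|cd}(r)+O(\mu^3)$ for contrast (I).

We need only the following properties of a contrast. Here and below, $K$ denotes a constant, not always the same, that does not depend on $r$.

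\begin{lemma}\label{lem:contrast}
\begin{enumerate}
\item If $a,b$ merge with each other before either merges with $c$ or $d$, then $s=0$. The same holds with the pairs exchanged.
\item At any stage at which no merger has occurred, $s$ is a function of the subsequent history alone. This function changes sign when the subsequent histories of $a$ and $b$, or of $c$ and $d$, are exchanged.
\item $|s|\le K(1+H)$, where $H$ is the time spent above the root before the last merger.
\item Let $y$ be a placement of four unmerged lineages with $a$ and $c$ at the bottom of an edge $e$ of positive length. Let $v(y)$ be the expectation of $s$ starting from $y$. Let $v_\tau^*(y)$ be its expectation if nothing happens in $e$ until time $\tau$, when $a$ and $c$ merge. Then $v_\tau^*(y)\to v_0^*(y)$ as $\tau\to0$, and $v_0^*(y)>v(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claims 1--3 are immediate for (T). For (I), the length accumulated by a lineage before its first merger enters \eqref{eq:site} once with each sign. For (F), $d_{ij}$ is twice the height of the point at which $i$ and $j$ merge. Claims 1--3 follow in both cases.

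For 4, in case (T) we have $v^*_\tau(y)=1$. Also $v(y)<1$, since all four lineages may reach the root unmerged. In the other cases, consider the four terms of \eqref{eq:site} separately. Merging $a$ and $c$ at time $0$ does not alter the law of the two-lineage process for any of the pairs $ad$, $bc$, $bd$. It strictly decreases $d_{ac}$, almost surely. As $\psi$ is strictly increasing, $v_0^*(y)>v(y)$. Finally, suppose $a,c$ merge at time $0$. With probability tending to 1 no other merger occurs in $e$ before $\tau$, and postponing their merger to $\tau$ then changes only $d_{ac}$, by $O(\tau)$. Together with 3 this gives the continuity.
\end{proof}

\section{Cut length identifiability on four genomes}\label{sec:four}

In this section we fix a quartet $ab|cd$ and a contrast $s$, and write $C=C_{ab|cd}$ and $L=L(ab|cd)$. We show that $C$ determines $L$. The proof needs one combinatorial and one probabilistic lemma. The first says that two lineages can be kept apart except in edges that both are forced to use.

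\begin{lemma}\label{lem:paths}
Let $f$ be an edge ancestral to at least one of $a,b$. After exchanging $a$ and $b$ if necessary, there are a directed path $P$ to $a$ with first edge $f$, and a directed path $P'$ from the root to $b$, such that every edge common to $P$ and $P'$ dominates both $a$ and $b$.
\end{lemma}

\begin{proof}
Add a sink, with one new edge to it from $a$ and one from $b$. Give capacity 2 to the edges dominating both $a$ and $b$, and capacity 1 to all others, including the new ones. No edge of capacity 1 meets all paths from the root to the sink. By the max-flow min-cut theorem there is an integral flow of value 2. It consists of paths $P_a,P_b$ from the root to $a,b$ that share only edges of capacity 2.

If $f$ lies on one of these, say $P_a$, let $P$ be the part of $P_a$ beginning with $f$. Otherwise follow $f$, and continue toward $a$ or $b$ until first arriving at a node of $P_a\cup P_b$, say of $P_a$. No edge used so far is on $P_b$. Continue along $P_a$ to obtain $P$. In either case take $P'=P_b$.
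\end{proof}

The second lemma bounds $C$ from below using auxiliary lineages. Run the two-locus process with the four lineages $a,b,c,d$ at locus 1, but at locus 2 follow finitely many \emph{probes} instead. A probe is either the locus 2 lineage of one of the genomes, or a locus 2 lineage inserted on a chromosome of its own at a prescribed point of the network. Each probe is followed for a bounded time and then \emph{withdrawn}, that is, erased from its chromosome, according to a rule depending only on its own path. A \emph{probe statistic} is a function $\Phi$ of the paths and mergers of the probes, with $|\Phi|\le1$. We write $\E_r[s\Phi]$ for the expectation at distance $r$, with $s$ evaluated at locus 1.

\begin{lemma}\label{lem:positive}
\begin{enumerate}
\item For any $r_1,\dots,r_k\ge0$, the matrix $\big(C(r_i+r_j)\big)_{i,j}$ is positive semidefinite.
\item For every probe statistic $\Phi$ and $r\ge0$, we have $\E_r[s\Phi]^2\le C(2r)$.
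\end{enumerate}
\end{lemma}

\begin{proof}
We approximate the process by a Moran model in which two loci are conditionally independent given the ancestry of the whole population at a point between them.

Give every edge $n$ \emph{slots}, and generate a random \emph{environment} from the following independent choices. Along each edge, each ordered pair $(i,j)$ of distinct slots receives arrows $i\to j$ at the points of a Poisson process of rate $1/2$. At the top of each edge, each slot is assigned a parent edge, according to the hybridization parameters if there is a choice, and a uniformly random slot of that edge. Each of the four genomes, and each inserted probe, is assigned a uniformly random initial slot.

An \emph{$r$-reader} consists of four lineages that start in the slots of the genomes and follow the arrows and assignments. In addition, each of its lineages independently jumps, at rate $\rho r$, to a uniformly random slot of its current edge. Lineages of a reader merge when they occupy the same slot, with multiple mergers resolved arbitrarily. Let $s_{n,r}$ be the contrast of the resulting history, and let
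$$Y_{n,r}=\E[\,s_{n,r}\mid\text{environment}\,].$$

Run an $r$-reader and an $r'$-reader in the same environment, with independent jumps. Regard them as loci 1 and 2, and regard each occupied slot as a chromosome. Two chromosomes in one edge are joined by an arrow at rate 1, while an arrow into an empty slot merely moves a chromosome. A chromosome carrying both loci is split by a jump at rate $\rho(r+r')$. Chromosomes choose parent edges independently. So this process can be coupled to agree with the two-locus process at distance $r+r'$ until the first time a jump, assignment or initial placement lands in a slot that is already occupied.

Each such move does so with probability $O(1/n)$. Above the root, each pair of lineages of a reader merges at rate at least 1, so the time $H$ for each reader has all moments bounded uniformly in $n$. Hence the expected number of moves before both gene trees are complete is bounded, and the coupling fails with probability $O(1/n)$. By Lemma \ref{lem:contrast}(3) the contrasts are bounded in $L^4$. Using conditional independence of the readers, we obtain
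$$\E[Y_{n,r}Y_{n,r'}]\longrightarrow C(r+r')\qquad\text{as }n\to\infty.$$
The matrix in claim 1 is thus a limit of Gram matrices.

For claim 2, let the probes follow the arrows and assignments without jumping. Their statistic $\Phi_n$ is then a function of the environment. The same coupling, with the probes in place of the second reader and $r'=0$, gives $\E[Y_{n,r}\Phi_n]\to\E_r[s\Phi]$. By the Cauchy--Schwarz inequality, $\E[Y_{n,r}\Phi_n]^2\le\E[Y_{n,r}^2]$, and the right side tends to $C(2r)$.
\end{proof}

We also use the following form of the Bernstein--Widder theorem \cite[\S4.4]{BCR84}. If a bounded function $C$ on $[0,\infty)$ has the property in Lemma \ref{lem:positive}(1), then there is a positive measure $\sigma$ on $[0,\infty)$, of mass at most $C(0)$, such that
\begin{equation}\label{eq:laplace}
C(r)=\int e^{-\lambda r}\,\sigma(d\lambda)\qquad\text{for all }r>0.
\end{equation}
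This applies to linkage curves, since $|C(r)|\le\E s^2=C(0)$.

\begin{theorem}[Decay law]\label{thm:decay}
Let $\N^+$ be a rooted binary phylogenetic network with any numerical parameters. Let $C$ be the linkage curve of a quartet for any contrast of Definition \ref{def:contrast}, and let $L$ be the cut length of that quartet. Then the measure $\sigma$ in \eqref{eq:laplace} is supported on $[L,\infty)$, and there is a constant $\kappa>0$ such that
$$\kappa\,(1+r)^{-p}\,e^{-Lr}\le C(r)\le C(0)\,e^{-Lr}\qquad\text{for all }r\ge0,$$
where $p=2|E|+2$ and $|E|$ is the number of edges of $\N^+$. In particular,
$$L=-\lim_{r\to\infty}\frac{\log C(r)}{r}.$$
\end{theorem}

\begin{proof}
It suffices to prove two statements:
\begin{itemize}
\item[(a)] $C(r)\le Ke^{-Lr}$;
\item[(b)] $C(2r)\ge\kappa(1+r)^{-p}e^{-2Lr}$ for some $\kappa>0$.
\end{itemize}
Indeed, (a) forces $\sigma([0,L))=0$, and \eqref{eq:laplace} then gives the stated upper bound. The lower bound is (b) with $r$ replaced by $r/2$.

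\medskip

\emph{Proof of (a).} Generate the process first on the separating edges and the edges below them. None of these edges is ancestral to both pairs, so the only possible mergers in them are of $a$ with $b$, or of $c$ with $d$. Say that a \emph{failure} occurs when two lineages merge at either locus, or when a separating edge is being traversed and no chromosome in it carries both loci. Let $G$ be the event that no failure occurs on these edges.

At the first failure the conditional expectation of $s_1s_2$ is $0$. If the failure is a merger, this follows from Lemma \ref{lem:contrast}(1). Otherwise, say in an edge dominating $a,b$, the locus 1 lineages of $a$ and $b$ are in the same population, each alone on its chromosome. Exchanging their subsequent histories preserves the law of the process, fixes $s_2$, and changes the sign of $s_1$. Therefore
$$C(r)=\E[s_1s_2\one_G]\le K\,\Prob(G),$$
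where we have used Lemma \ref{lem:contrast}(3).

Consider a separating edge $e$, entered with no previous failure. It contains two lineages at each locus. Let $k$ be the number of chromosomes in it carrying both loci, and set $k=0$ after a failure. When $k=1$ there are three chromosomes. Then $k$ becomes 2 at rate 1, and a failure occurs at rate $\rho r+2$. When $k=2$ there are two chromosomes. Then $k$ becomes 1 at rate $2\rho r$, and a failure occurs at rate 1. In both cases the drift of $k$ is $-(1+\rho r)k$. So the expectation of $k$ at the top of $e$ is at most $2e^{-t_e-g_er}$, and this bounds the conditional probability of crossing $e$ without failure. Multiplying over the separating edges gives $\Prob(G)\le Ke^{-Lr}$.

\medskip

\emph{Proof of (b).} We construct a signed combination of probe statistics whose correlation with $s$ is a sum of positive terms.

\smallskip

\emph{Choice of paths.} Let $z$ be a lowest node that is ancestral both to one of $a,b$ and to one of $c,d$. It is not a leaf, since no taxon contributes to both pairs. It is not hybrid, since a hybrid node has the same cluster as its child. Thus $z$ has two child edges. One of them, $f$, is ancestral to $a$ or $b$ but to neither $c$ nor $d$, and the reverse holds for the other, $f'$. The edge $e^*$ immediately above $z$ is a tree edge or the edge above the root, and so has positive length.

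Apply Lemma \ref{lem:paths} to $f$ and to $f'$. After renaming within pairs, we obtain paths $P$ from $z$ to $a$ and $Q$ from $z$ to $c$, with companion paths $P'$ to $b$ and $Q'$ to $d$. An edge of $P$ that dominates $a$ and $b$ is separating. Conversely, a separating edge that dominates $a,b$ lies on every path from the root to $a$, and is not above $z$, so it lies on $P$. The same holds for $Q$.

Call an edge of $P\cup Q$ \emph{free} if it has positive length and is not separating, and let $m\le|E|$ be the number of free edges. By Lemma \ref{lem:paths}, $P'$ contains no free edge of $P$, and $Q'$ none of $Q$.

\smallskip

\emph{The probes.} Suppose a free edge $e$ contains just one locus 1 lineage, and a probe is inserted at its bottom. The two fuse at rate 1 and split at rate $\rho r$. So the probability that they share a chromosome at the top of $e$ is
$$\pi_e=\int_0^{t_e}\exp\Big(-\int_\tau^{t_e}(1+\rho r)\Big)\,d\tau\ \ge\ \frac1{K(1+r)}.$$

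One probe at a time travels up each of $P$ and $Q$, beginning with the locus 2 lineages of $a$ and $c$. A probe that leaves its path at a hybrid node is withdrawn. At the bottom of each free edge $e$ the current probe is also withdrawn, and a new one is inserted. It is inserted at the bottom of $e$ if $\omega_e=0$, and at the top of $e$ if $\omega_e=1$, where $\omega\in\{0,1\}^m$ is fixed in advance. Give $\omega$ the weight
$$\lambda(\omega)=\prod_{e:\,\omega_e=0}\frac1{\pi_e}\ \prod_{e:\,\omega_e=1}\Big(1-\frac1{\pi_e}\Big).$$
Fix $0<\eta<\min(1,t_{e^*})$, to be chosen below, and put $\delta=\eta/(1+r)$. Let $M$ be the event that the last two probes merge within the first $\delta$ units of $e^*$. Define
$$\Phi_\omega=\one[\text{no probe leaves its path}]\cdot\big(\one_M-(1-e^{-\delta})\big),
\qquad S=\sum_\omega\lambda(\omega)\,\E_r[s\Phi_\omega].$$
By Lemma \ref{lem:positive}(2),
\begin{equation}\label{eq:Supper}
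|S|\le\sum_\omega|\lambda(\omega)|\;C(2r)^{1/2}\le K(1+r)^m\,C(2r)^{1/2}.
\end{equation}

\smallskip

\emph{Evaluation below $z$.} Treat first the edges at or below $f$ and $f'$, then $e^*$, and then the remaining edges. The weights are products over edges. So $S$ can be computed by propagating a signed measure on states, using at each free edge the weighted sum of its two transition kernels. For a state $x$ at any stage, let $V(x)$ be the total contribution to $S$ of a unit mass at $x$. Here $a,b,c,d$ refer to locus 1 lineages.

We have $V(x)=0$ if a probe has left its path. Below $z$ the only possible mergers at locus 1 are of $a$ with $b$ or of $c$ with $d$, and after either one $V(x)=0$ by Lemma \ref{lem:contrast}(1). In the absence of mergers, Lemma \ref{lem:contrast}(2) shows that $V$ changes sign when $a$ and $b$ exchange places. In particular $V$ vanishes on any state that is unchanged by this exchange. The same holds for $c,d$.

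Call a state \emph{aligned} if no merger has occurred, $a$ is on $P$ and shares a chromosome with the probe of $P$, and $c$ is on $Q$ and shares a chromosome with the probe of $Q$. The initial state is aligned. Let $x$ be aligned, with $a$ at the bottom of the edge $e\in P$ about to be treated. Let $x'$ be the aligned state obtained by moving the chromosomes in $e$ to its top. There are four cases.
\begin{enumerate}
\item If $t_e=0$, then $V(x)=V(x')$.

\item If $e$ is free and $b$ is not in $e$, let $x''$ be $x'$ with the probe on its own chromosome. The weighted sum of the two kernels sends $x$ to
$$\frac1{\pi_e}\big(\pi_e\,x'+(1-\pi_e)\,x''\big)+\Big(1-\frac1{\pi_e}\Big)x''=x'.$$
So $V(x)=V(x')$.

\item If $e$ is free and $b$ is in $e$, withdrawing the probe leaves $a$ and $b$ at the same point, each alone on its chromosome. So $V(x)=0$.

\item If $e$ is separating, then $b$ is in $e$. Let $p_a$, $p_b$, $p_0$ be the probabilities, as functions of position in $e$, that $a,b$ are unmerged and the probe is with $a$, with $b$, or alone. Then
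$$p_a'=-(1+\rho r)p_a+p_0,\qquad p_b'=-(1+\rho r)p_b+p_0,$$
with $p_a=1$ and $p_b=0$ initially. So $p_a-p_b=e^{-t_e-g_er}$ at the top of $e$. The three outcomes have values $V(x')$, $-V(x')$ and $0$. Hence $V(x)=e^{-t_e-g_er}\,V(x')$.
\end{enumerate}
If the top of $e$ is a hybrid node, the chromosome carrying $a$ and the probe stays on $P$ with a positive probability that does not depend on $r$, and otherwise contributes $0$. The lineage $b$ makes its choices independently. An edge below $f$ that is not on $P$ contains at most the lineage $b$, which simply passes through it. The same analysis applies to $Q$, $c$ and $d$.

Every separating edge is on $P$ or $Q$, so these rules give
\begin{equation}\label{eq:Sexact}
S=e^{-Lr}\sum_y q(y)\,J(y),\qquad J(y)=\E_r\big[s\,\big(\one_M-(1-e^{-\delta})\big)\bigm|y\big].
\end{equation}
Here $y$ ranges over the finitely many aligned states with $a$ and $c$ at the bottom of $e^*$. The coefficient $q(y)$ is the product of $e^{-t_e}$ over the separating edges, times the probability that four independent lineages arrive at the positions $y$ with $a$ following $P$, $c$ following $Q$, and $b,d$ avoiding the free edges of $P,Q$ respectively. Thus $q(y)\ge0$, and $q(y)$ does not depend on $r$. Since $b$ may follow $P'$ and $d$ may follow $Q'$, some $q(y)$ is positive.

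\smallskip

\emph{Evaluation above $z$.} Starting from $y$, the two probes by themselves follow the coalescent, so $\Prob(M)=1-e^{-\delta}=\delta(1+O(\eta))$. Let $M_1\subseteq M$ be the event that the first transition in $e^*$ occurs before time $\delta$ and is the fusion of the two chromosomes carrying probes. This fusion has rate 1, and the total rate of transitions out of $y$ is at most $K(1+r)$. So, uniformly in $r$,
$$\Prob(M_1)=\delta(1+O(\eta)),\qquad \Prob(M\smallsetminus M_1)=O(\eta\delta).$$
On $M_1$ the lineages $a$ and $c$ merge at some time $\tau<\delta\le\eta$, and the conditional expectation of $s$ is $v_\tau^*(y)$. On $M\smallsetminus M_1$ the conditional expectation of $|s|$, given the history up to time $\delta$ in $e^*$, is bounded by Lemma \ref{lem:contrast}(3). The unconditional expectation of $s$ from $y$ is $v(y)$. By Lemma \ref{lem:contrast}(4),
$$J(y)=\delta\,\big(v_0^*(y)-v(y)+o(1)\big)\qquad\text{as }\eta\to0,$$
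uniformly in $r$, and $v_0^*(y)>v(y)$. Fix $\eta$ so small that $J(y)\ge\frac\delta2\big(v_0^*(y)-v(y)\big)$ for every $y$. Then \eqref{eq:Sexact} gives $S\ge e^{-Lr}/(K(1+r))$. Combining this with \eqref{eq:Supper} proves (b).
\end{proof}

Although the theorem expresses $L$ as a limit at large distances, such distances need not be observed.

\begin{corollary}\label{cor:analytic}
At all parameter values, $L(ab|cd)$ is determined by the values of $C_{ab|cd}$ on any set of distances with an accumulation point in $(0,\infty)$.
\end{corollary}

\begin{proof}
By \eqref{eq:laplace}, $C$ is analytic on $(0,\infty)$. Those values therefore determine $C$, and hence its rate of decay.
\end{proof}

An example shows what linkage adds. Start with the species tree $((a,b),(c,d))$. On the pendant edge of $c$ place a hybrid node whose new parent edge has hybridization parameter $\epsilon$. Let that edge descend from a second hybrid node, which has one parent on the pendant edge of $a$ and one on that of $b$. Choose all parameters symmetrically in $a$ and $b$. The tree of blobs is a star. Yet $\E s=0$ by symmetry, so the BABA and ABBA patterns are equally frequent. For small $\epsilon$ the gene quartet $ab|cd$ has probability above $1/3$ and the other two are equally likely, exactly as for some species tree. No method using unlinked gene quartets can detect this blob. By Theorem \ref{thm:decay}, however, $C_{ab|cd}$ decays at most polynomially for the network, and exponentially for that tree.

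\section{Cut lengths on large networks}\label{sec:large}

An edge inside a blob may become a cut edge when taxa are removed, so the cut length of a quartet need not be a distance in the tree of blobs of the full network. In \cite{ABMR23} the topological form of this difficulty is handled by an inference rule. See also \cite{Huber25}. For lengths, we show that it is enough to take a minimum over quartets, as in Buneman's construction of a tree from a metric \cite{Buneman71}.

\begin{theorem}\label{thm:min}
Let $A|B$ be a split of $X$, with at least two genomes sampled on each side. Then
$$g(A|B)=\min L(aa'|bb'),$$
where the minimum is over distinct genomes $a,a'$ from taxa in $A$ and distinct genomes $b,b'$ from taxa in $B$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dom}(3), a cut edge with cluster $A$ or $B$ separates every such quartet. It remains to find a quartet separated by no other edge.

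Let $z$ be a lowest node whose cluster meets both $A$ and $B$. As in the proof of Theorem \ref{thm:decay}, it has child edges $f,f'$ with $\cl(f)\subseteq A$ and $\cl(f')\subseteq B$. Choose $a$ from $\cl(f)$ and $b$ from $\cl(f')$. An edge that dominates $a$ lies on a path from the root to $a$ through $f$. If it is not ancestral to $b$, it is at or below $f$ on that path, so its cluster is contained in $A$.

Next choose $a'$ so that every edge dominating both $a$ and $a'$ dominates all of $A$. If $|A|=1$, take a second genome from the same taxon. Otherwise let $e$ be the highest edge dominating $a$ with $A\not\subseteq\dom(e)$. Such an edge exists, since the pendant edge of $a$ dominates only $a$. Take $a'$ from $A\smallsetminus\dom(e)$. By Lemma \ref{lem:dom}(2), an edge dominating $a$ and $a'$ is above $e$, and so dominates $A$. Choose $b'$ in the same way.

Now a separating edge $\tilde e$ that dominates $a,a'$ satisfies $A\subseteq\dom(\tilde e)\subseteq\cl(\tilde e)\subseteq A$. It is therefore a cut edge with cluster $A$. Likewise one that dominates $b,b'$ is a cut edge with cluster $B$.
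\end{proof}

The dependence of cut lengths on the choice of quartet is itself informative, since it reflects the structure within blobs. Suppose $o$ is an outgroup, let $I=X\smallsetminus\{o\}$, and let $e_0$ be the cut edge immediately above the ingroup network. Suppose two genomes $x,x'$ are sampled from each taxon $x\in I$. For $x,y\in I$ and $\tau\ge0$ define
$$u(x,y)=L(xx'|yo)\ \text{ if }y\ne x,\qquad u(x,x)=0,\qquad \mathcal B(x,\tau)=\{y\in I:u(x,y)\le\tau\}.$$
Let $\mathcal C$ be the set of clusters of the visible edges at or below $e_0$.

\begin{lemma}\label{lem:balls}
The distinct sets $\mathcal B(x,\tau)$ are exactly the members of $\mathcal C$. For $Y\in\mathcal C$ with $Y\ne I$, the set of $\tau$ for which $\mathcal B(x,\tau)=Y$ has length equal to the sum of $g_e$ over the edges that dominate $x$ and have cluster $Y$.
\end{lemma}

\begin{proof}
An edge dominating a taxon of $I$ is either above $e_0$, and so ancestral to all of $I$, or else at or below $e_0$, and so not ancestral to $o$. Hence the edges separating $xx'|yo$ are just those that dominate $x$ and are not ancestral to $y$.

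List the edges at or below $e_0$ that dominate $x$, from the bottom, as $f_1,\dots,f_k=e_0$. Put $G_0=0$ and $G_i=g_{f_1}+\dots+g_{f_i}$. By Lemma \ref{lem:dom}, the $G_i$ are strictly increasing and the clusters $\cl(f_i)$ are nested. If $i$ is the least index with $y\in\cl(f_i)$, then $u(x,y)=G_{i-1}$. So $\mathcal B(x,\tau)=\cl(f_i)$ for $G_{i-1}\le\tau<G_i$, and $\mathcal B(x,\tau)=I$ for all larger $\tau$. Both claims follow.
\end{proof}

\begin{theorem}\label{thm:normal}
The normalisation of the ingroup network is obtained as follows. Form the Hasse diagram of the sets $\mathcal B(x,\tau)$ under inclusion, and replace each node having two or more parents by an edge, with the incoming edges attached to its top and the outgoing edges to its bottom. If the ingroup network is normal, then $u$ also determines $g_e$ for each of its tree edges.
\end{theorem}

\begin{proof}
The child of a visible edge is visible. A visible non-hybrid node has a visible parent edge, and a visible hybrid node has a visible child edge, in each case with the same cluster as the node. So $\mathcal C$ is also the set of clusters of visible nodes of the ingroup network.

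Suppose $v,w$ are visible nodes with $\cl(v)\subseteq\cl(w)$, and let $v$ dominate $x$. A path from the root to $x$ through $w$ must contain $v$, so $v$ and $w$ are comparable. Thus visible nodes with the same cluster form a chain, and for nodes with different clusters, ancestry agrees with inclusion. The Hasse diagram of the visible nodes therefore arises from that of $\mathcal C$ by replacing each cluster by a directed path, entered at its top and left at its bottom.

All singletons are in $\mathcal C$, so every other cluster has at least two children, and the bottom node of a path is never suppressed. If a cluster has at most one parent, its path reduces to that node. Suppose it has two or more parents. A visible non-hybrid node has a visible parent, which is its only parent in the Hasse diagram. So the top node of the path is hybrid. Its child is visible and has the same cluster, so the path has at least one edge, and it reduces to exactly one. With Lemma \ref{lem:balls}, this proves the first claim.

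If the ingroup network is normal, it equals the Hasse diagram of its visible nodes, and all of its tree edges are visible. In each of the paths above, every node but the last has a single child and so is hybrid. Hence distinct non-hybrid nodes have distinct clusters. The tree edges of the ingroup network therefore have distinct clusters, none equal to $I$, and Lemma \ref{lem:balls} gives their lengths.
\end{proof}

\section{Main result}\label{sec:main}

Combining the last two sections gives identifiability with no exceptional set.

\begin{theorem}\label{thm:main}
Let $\N^+$ be a rooted binary phylogenetic network on at least three taxa, with any numerical parameters, under the neutral coalescent with recombination. Suppose the linkage curves of all quartets, for one of the contrasts (T), (I) or (F), are known on a set of genetic distances with an accumulation point in $(0,\infty)$.
\begin{enumerate}
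\item With one genome per taxon, the reduced unrooted tree of blobs is identifiable, together with the length in generations of each internal edge. The length of a pendant edge is identifiable if two genomes are sampled from its taxon.
\item With a known outgroup and two genomes per ingroup taxon, the normalisation of the ingroup network is identifiable. If the ingroup network is normal, this gives its rooted topology, and the length in generations of each of its tree edges is identifiable.
\end{enumerate}
No knowledge of the population sizes, the mutation intensities, or the number of hybrid nodes is required.
\end{theorem}

\begin{proof}
By Corollary \ref{cor:analytic} the curves determine all cut lengths, by a rule that does not refer to the network or its parameters. Theorem \ref{thm:min} then gives $g(A|B)$ for every split with at least two genomes on each side. These include all non-trivial splits, and a tree is determined by its splits. This proves 1. Claim 2 is Theorem \ref{thm:normal}.
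\end{proof}

The proof suggests the following outline for inference.
\begin{enumerate}
\item For each quartet, average the product of the scores over pairs of loci, at a range of genetic distances.
\item Estimate the rate of decay of each resulting curve.
\item Retain the splits all of whose quartets have positive rate, which can be done in polynomial time \cite{BG00}. Give each the least of those rates as its length.
\item If an outgroup and pairs of genomes are available, form the Hasse diagram of the sets $\mathcal B(x,\tau)$.
\end{enumerate}

Step 2 must decide whether a rate is exactly zero, and whether two rates are exactly equal, with no bound on the size of the network. The two-sided estimate in Theorem \ref{thm:decay} makes this possible. The argument is a compactness method in the style of Dembo and Peres \cite{DP94}.

\begin{theorem}\label{thm:consistent}
Fix distinct distances $r_1,r_2,\dots$ in a compact subinterval of $(0,\infty)$. Suppose that at stage $n$ we observe $n$ independent pairs of loci at each of $r_1,\dots,r_n$, recording their gene quartets in case (T) or their site patterns in case (F). There is one estimator such that, for every rooted binary network and all parameter values, the following holds almost surely under the sampling assumptions of Theorem \ref{thm:main}. Its estimates of the topologies in that theorem are correct for all large $n$, and its estimates of the lengths converge to the true values.
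\end{theorem}

\begin{proof}
Index the quartets by $q$, and let $\widehat C_q(r_j)$ be the empirical mean of $s_1s_2$ or $Z_1Z_2$. These products are bounded. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely for all large $n$,
$$|\widehat C_q(r_j)-C_q(r_j)|\le n^{-1/4}\qquad\text{for all $q$ and all }j\le n.$$

For $k\ge1$, let $\mathcal K_k$ be the set of families $(\sigma_q,\ell_q)_q$ with these properties:
\begin{itemize}
\item each $\ell_q$ lies in $[0,k]$, and any two of the numbers $0$, $\ell_q$ are either equal or at least $1/k$ apart;
\item $\sigma_q$ is a positive measure on $[0,\infty]$, of mass at most $k$, supported on $[\ell_q,\infty]$;
\item its transform satisfies $\int e^{-\lambda r}\sigma_q(d\lambda)\ge k^{-1}(1+r)^{-k}e^{-\ell_qr}$ for all $r>0$.
\end{itemize}
These sets increase with $k$, and are compact under weak convergence of the measures. In each family, $\ell_q$ is the rate of decay of the transform of $\sigma_q$. So by analyticity, a family whose transforms equal $C_q(r_j)$ for all $q,j$ has $\ell_q=L(q)$ for all $q$. Call such a family \emph{exact}. By Theorem \ref{thm:decay}, some $\mathcal K_k$ contains an exact family. Let $k_0$ be the least such $k$.

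At stage $n$, find the least $k$ for which some family in $\mathcal K_k$ has transforms within $n^{-1/4}$ of all the empirical means. Among those families, report the lexicographically least vector $(\ell_q)$. If there is no such $k$, report zeros.

For large $n$ we have $k\le k_0$. By compactness, any infinite sequence of the chosen families that lies in a single $\mathcal K_k$ has a limit point, and any such limit point is exact. Hence $k=k_0$ for all large $n$, and each reported $\ell_q$ converges to $L(q)$. Distinct values among $0$ and the $\ell_q$ stay at least $1/k_0$ apart. So the equalities and inequalities among them are eventually those among $0$ and the $L(q)$. These relations determine the splits in Theorem \ref{thm:min} and the sets in Theorem \ref{thm:normal}, and the lengths are continuous functions of the $L(q)$.
\end{proof}

One might hope to recover every network in its entirety at all parameter values. With pairs of loci and a bounded sample this is impossible, even if the metric gene trees are observed. The example uses a twisting construction of the kind introduced in \cite{CFI92}.

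\begin{proposition}\label{prop:limit}
For every $k\ge1$ there are two non-isomorphic rooted binary networks on $X$, with numerical parameters, that give the same joint distribution of the metric gene trees at two loci, for every distance $r$ and every sample of at most $k$ genomes.
\end{proposition}

\begin{proof}
Let $m=k+1$ and take indices modulo $m$. Insert the following blob into one edge of a species tree. At its top is a rooted binary tree whose tips are tree nodes $z_1,\dots,z_m$. The children of $z_i$ are tree nodes $q_i^+,q_i^-$. The children of $q_i^\pm$ are hybrid nodes $p_i^\pm$ and $p_{i-1}^\pm$. Both $p_i^+$ and $p_i^-$ have the hybrid node $h_i$ as their child. The $h_i$ are joined to the bottom of the blob by an inverted binary tree of hybrid nodes. Give all edges of the blob the same length and the same constant $\rho$ and $\theta$, and set all hybridization parameters to $1/2$. This is the first network. For the second, replace the two edges $q_1^\pm\to p_1^\pm$ by $q_1^\pm\to p_1^\mp$.

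Consider the edges that lead from a tree node to a hybrid node. In the first network they form two cycles of length $2m$, and in the second they form one cycle of length $4m$. So the networks are not isomorphic.

Ignoring superscripts groups these edges into $2m$ pairs, arranged in a cycle. Each genome has one ancestral path at each locus, and each such path uses at most one of these edges. Since $2k<2m$, the set $U$ of pairs used in any history is a proper subset of the cycle, and so a union of paths. Delete from both networks the pairs outside $U$. Proceeding along each of these paths and exchanging superscripts where necessary, we obtain an isomorphism between the remaining graphs. It exchanges $q_i^+$ with $q_i^-$, and $p_i^+$ with $p_i^-$, for certain $i$, and fixes all other nodes. It preserves all numerical parameters. It therefore carries the histories using exactly $U$ on one network to those on the other, preserving their probabilities and their gene trees. Summing over $U$ gives the claim.
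\end{proof}

The results here concern identifiability and consistency, and several questions remain before they yield a practical method. The estimator of Theorem \ref{thm:consistent} is not designed to be efficient, and we have given no rate of convergence. The polynomial factor in Theorem \ref{thm:decay} may dominate at the distances where a curve can be measured, and our exponent $p$ is not optimal. The upper bound has no such factor, however, and gives
$$L\le\frac1r\log\frac{C(0)}{C(r)}$$
at every single distance $r>0$, whatever the blobs may be. Our model also assumes neutrality, recombination by crossover alone, and a known genetic map.

Finally, the rates measure cut edges in generations, and are unaffected by the blobs of degree 2 that are suppressed in the reduced tree. We have not determined when lengths in coalescent units, or the presence of such blobs, are identifiable at all parameter values. Both influence the factor multiplying $e^{-Lr}$, and its exact form would be the natural place to look for them.

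\begin{thebibliography}{99}

\bibitem{AABR25} E.S. Allman, C. An\'e, H. Ba\~nos, and J.A. Rhodes. Beyond level-1: identifiability of a class of galled tree-child networks. \emph{Bull. Math. Biol.}, 87(11), 2025.

\bibitem{ABGR24} E.S. Allman, H. Ba\~nos, M. Garrote-L\'opez, and J.A. Rhodes. Identifiability of level-1 species networks from gene tree quartets. \emph{Bull. Math. Biol.}, 86:110, 2024.

\bibitem{ABMR23} E.S. Allman, H. Ba\~nos, J.D. Mitchell, and J.A. Rhodes. The tree of blobs of a species network: identifiability under the coalescent. \emph{J. Math. Biol.}, 86:10, 2023. arXiv:2205.03466.

\bibitem{TINNiK} E.S. Allman, H. Ba\~nos, J.D. Mitchell, and J.A. Rhodes. TINNiK: inference of the tree of blobs of a species network under the coalescent model. \emph{Algorithms Mol. Biol.}, 19:23, 2024.

\bibitem{Banos19} H. Ba\~nos. Identifying species network features from gene tree quartets under the coalescent model. \emph{Bull. Math. Biol.}, 81:494--534, 2019.

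\bibitem{BKS99} I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 90:5--43, 1999.

\bibitem{BCR84} C. Berg, J.P.R. Christensen, and P. Ressel. \emph{Harmonic Analysis on Semigroups}. Springer, 1984.

\bibitem{BG00} V. Berry and O. Gascuel. Inferring evolutionary trees with strong combinatorial evidence. \emph{Theoret. Comput. Sci.}, 240:271--298, 2000.

\bibitem{Brits26} J. Brits, N. Holtgrefe, L. van Iersel, and S. Martin. On tree-network distinguishability and full identifiability of phylogenetic networks. arXiv:2607.12919, 2026.

\bibitem{Buneman71} P. Buneman. The recovery of trees from measures of dissimilarity. In \emph{Mathematics in the Archaeological and Historical Sciences}, pages 387--395. Edinburgh University Press, 1971.

\bibitem{CFI92} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12:389--410, 1992.

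\bibitem{Cummings26} J. Cummings, M. Curiel, B. Currie, B. Kagy, U. Ranasinghe, and J.A. Rhodes. Identifiability of phylogenetic networks and quintet concordance factors. arXiv:2608.03544, 2026.

\bibitem{DP94} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.}, 22:106--117, 1994.

\bibitem{Donnelly83} K.P. Donnelly. The probability that related individuals share some section of genome identical by descent. \emph{Theor. Popul. Biol.}, 23:34--63, 1983.

\bibitem{Englander25} A.K. Englander, M. Frohn, E. Gross, N. Holtgrefe, L. van Iersel, M. Jones, and S. Sullivant. Identifiability of phylogenetic level-2 networks under the Jukes--Cantor model. bioRxiv, 2025.

\bibitem{FHS21} A. Francis, D.H. Huson, and M. Steel. Normalising phylogenetic networks. \emph{Mol. Phylogenet. Evol.}, 163:107215, 2021.

\bibitem{FM18} A. Francis and V. Moulton. Identifiability of tree-child phylogenetic networks under a probabilistic recombination-mutation model of evolution. \emph{J. Theor. Biol.}, 446:160--167, 2018.

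\bibitem{Green10} R.E. Green et al. A draft sequence of the Neandertal genome. \emph{Science}, 328:710--722, 2010.

\bibitem{Gusfield07} D. Gusfield, V. Bansal, V. Bafna, and Y.S. Song. A decomposition theory for phylogenetic networks and incompatible characters. \emph{J. Comput. Biol.}, 14:1247--1272, 2007.

\bibitem{HR68} W.G. Hill and A. Robertson. Linkage disequilibrium in finite populations. \emph{Theor. Appl. Genet.}, 38:226--231, 1968.

\bibitem{Holtgrefe25} N. Holtgrefe, E.S. Allman, H. Ba\~nos, L. van Iersel, V. Moulton, J.A. Rhodes, and K. Wicke. Distinguishing phylogenetic level-2 networks with quartets and inter-taxon quartet distances. \emph{Bull. Math. Biol.}, 87:168, 2025.

\bibitem{Huber25} K.T. Huber, L. van Iersel, M. Jones, V. Moulton, and L. Veenema-Nipius. When are quarnets sufficient to reconstruct semi-directed phylogenetic networks? \emph{Bull. Math. Biol.}, 87, 2025.

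\bibitem{Hudson83} R.R. Hudson. Properties of a neutral allele model with intragenic recombination. \emph{Theor. Popul. Biol.}, 23:183--201, 1983.

\bibitem{Loh13} P.-R. Loh, M. Lipson, N. Patterson, P. Moorjani, J.K. Pickrell, D. Reich, and B. Berger. Inferring admixture histories of human populations using linkage disequilibrium. \emph{Genetics}, 193:1233--1254, 2013.

\bibitem{MK09} C. Meng and L.S. Kubatko. Detecting hybrid speciation in the presence of incomplete lineage sorting using gene tree incongruence: a model. \emph{Theor. Popul. Biol.}, 75:35--45, 2009.

\bibitem{RG19} A.P. Ragsdale and S. Gravel. Models of archaic admixture and recent history from two-locus statistics. \emph{PLoS Genet.}, 15:e1008204, 2019.

\bibitem{RBXA25} J.A. Rhodes, H. Ba\~nos, J. Xu, and C. An\'e. Identifying circular orders for blobs in phylogenetic networks. \emph{Adv. Appl. Math.}, 163:102804, 2025.

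\bibitem{SP06} M. Slatkin and J.L. Pollack. The concordance of gene trees and species trees at two linked loci. \emph{Genetics}, 172:1979--1984, 2006.

\bibitem{SLA16} C. Sol\'is-Lemus and C. An\'e. Inferring phylogenetic networks with maximum pseudolikelihood under incomplete lineage sorting. \emph{PLoS Genet.}, 12:e1005896, 2016.

\bibitem{Sved08} J.A. Sved, A.F. McRae, and P.M. Visscher. Divergence between human populations estimated from linkage disequilibrium. \emph{Am. J. Hum. Genet.}, 83:737--743, 2008.

\bibitem{Terhorst26} J. Terhorst. Rates of forgetting for the sequentially Markov coalescent. arXiv:2604.20629, 2026.

\bibitem{Willson10} S.J. Willson. Properties of normal phylogenetic networks. \emph{Bull. Math. Biol.}, 72:340--358, 2010.

\bibitem{XA23} J. Xu and C. An\'e. Identifiability of local and global features of phylogenetic networks from average distances. \emph{J. Math. Biol.}, 86:12, 2023.

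\end{thebibliography}

\end{document}
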